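# INEXACT LINEAR SOLVES IN THE NON-WHITENED ONE-UNIT FASTICA ALGORITHM: A SHARP ACCURACY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the accuracy with which the non-whitened one-unit FastICA algorithm has to solve its linear system. We consider the kurtosis nonlinearity and $m$ sources of equal nonzero kurtosis, in the population setting with exact arithmetic, and replace the inverse covariance by a fixed matrix of relative accuracy $\delta$. For a uniformly random initial guess, and condition numbers bounded by a large fixed power of $m$, the threshold for extracting a source in $O(\log m)$ iterations is $\delta\asymp m^{-1/2}$. Beyond it, our lower bound squares repeatedly. With the Chebyshev solver, an error of order $m^{-1/(2K)}$ can force $\Omega((\log m)^{2^K})$ iterations for each fixed $K$, and any fixed $\delta\le 1/100$ can force $\exp(m^{\Omega(1)})$ iterations. This happens although the iterates converge, from almost every initial guess, to within $2\delta$ of a source. Finally, if the initial guess is whitened to the same accuracy, then $\delta\le(\log m)^{-4}$ suffices for $O(\log\log m)$ iterations with probability tending to one.

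***Index Terms*—** Independent component analysis (ICA), non-whitening, inexact fixed point algorithm, tensor power iteration, lower bound.

## 1. INTRODUCTION

Linear Independent Component Analysis (ICA) recovers independent sources from their linear mixtures. A standard method for extracting a single source is the FastICA algorithm [1], which is normally run on whitened data. Shen, Diepold and Hüper [2] proved that its non-whitened form is locally quadratically convergent in the population setting. They also pointed out its cost [2, Remark 1]: one must either invert the covariance matrix or solve a linear system at every step, and this may be infeasible in high dimensions. The obvious economy is to solve that system only approximately.

With the kurtosis nonlinearity, FastICA is a tensor power iteration, and its exact version converges from almost every initial guess [3]. Known robustness results treat general perturbations by means of random jumps [3] or restarts [4, 5]. The tolerated perturbation is of order $1/m$ in [4], and of order $m^{-1/2}$ under additional conditions in [5]. For random components, a single random start is fast in the undercomplete case [6], while polynomially many steps can be necessary in the overcomplete case [7]. Du et al. [8] built a function on which gradient descent takes exponential time, because waiting at one saddle point shrinks the component needed to leave the next. Our example uses their idea. In [8], each saddle multiplies the waiting time by a constant, whereas here each stage squares it.

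In this work, we treat $m$ sources of equal nonzero kurtosis, exact expectations and arithmetic, and a fixed linear solver of relative accuracy $\delta$. Let the initial guess be uniform on the sphere. If the mixing matrix has condition number at most $m^a$ and $\delta\le c_a m^{-1/2}$, then $O(\log m)$ iterations suffice with high probability (Theorem 3). For large $a$, this threshold is sharp up to a constant factor. Indeed, for the Chebyshev solver and a suitable mixing matrix, accuracy of order $m^{-1/(2K)}$ forces $\Omega((\log m)^{2^K})$ iterations. Any fixed accuracy $\delta\le1/100$ forces $\exp(m^{\Omega(1)})$ iterations, already with condition number $m$ (Theorem 1 and Corollary 1). Spurious attractors play no part in this (Theorem 2). For $\delta\le(\log m)^{-4}$, the delay is removed by approximately whitening the initial guess (Theorem 4). We know of no earlier superpolynomial lower bound for the power iteration on a tensor whose components have a Gram matrix arbitrarily close to the identity.

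Section 2 introduces the inexact algorithm and reduces it to a cubic map. Section 3 constructs the slow example. Section 4 proves the three convergence results.

## 2. PRELIMINARIES

Let $w=As$ with $A\in\mathbb R^{m\times m}$ invertible and $m\ge2$. Put $C=AA^\top$ and $\varphi(x)=(x^\top Cx)^{1/2}$. Unmarked norms are Euclidean or spectral, $\log$ is the natural logarithm, and powers of vectors are taken entrywise.

**Assumption 1** *The nonlinearity is $G(t)=t^4/4$. The sources are independent, with zero mean, unit variance and a common kurtosis $\gamma=\mathbb E[s_i^4]-3\ne0$. Expectations and arithmetic are exact.*

This assumption is in force throughout. It covers the uniform sources used in [2]. One step of non-whitened FastICA solves $Ch=b(x)$, where

$$b(x)=\mathbb E\Big[G'\Big(\frac{x^\top w}{\varphi(x)}\Big)w\Big]-\mathbb E\Big[G''\Big(\frac{x^\top w}{\varphi(x)}\Big)\Big]\frac{Cx}{\varphi(x)}.\tag{1}$$

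For $\delta<1$, we call a matrix $P$ *$\delta$-accurate* if $\|C^{1/2}PC^{1/2}-I\|\le\delta$. Equivalently, $Pb$ approximates $C^{-1}b$ with relative error at most $\delta$ in the norm $\varphi$, for every $b$.

**Algorithm 1** *Inexact non-whitened one-unit FastICA*

**Step 1:** Choose $x^{(0)}\in S^{m-1}$ and set $t=0$.

**Step 2:** Compute $h=P\,b(x^{(t)})$.

**Step 3:** Set $x^{(t+1)}=h/\|h\|$, increase $t$ by one, and return to Step 2.

A standard choice of $P$ is the *Chebyshev solver* [9, Section 12.3]. If the spectrum of $C$ lies in $[1,\kappa^2]$, it is $P=p(C)$ with

$$1-\lambda p(\lambda)=\frac{T_d(\chi(\lambda))}{T_d(\chi(0))},\qquad \chi(\lambda)=\frac{\kappa^2+1-2\lambda}{\kappa^2-1}.\tag{2}$$

Here $T_d$ is the Chebyshev polynomial of least degree with $T_d(\chi(0))\ge1/\delta$. This $P$ is symmetric and $\delta$-accurate.

The extracted signal is $x^\top w=u^\top s$, where $u=A^\top x$. We measure its interference by

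$$\iota=\min_j\frac{\|u-u_je_j\|}{\|u\|},$$

and let $t^*$ be the first time at which $\iota\le1/2$.

By independence, $\mathbb E[(u^\top s)^3s]=3\|u\|^2u+\gamma u^3$. Hence $b(x)=\gamma Au^3/\|u\|^3$. Since $C^{-1/2}A$ is orthogonal, we obtain

**Lemma 1** *Up to nonzero scalar factors, Algorithm 1 with a $\delta$-accurate $P$ is the iteration*

$$u'=Mu^3,\qquad M=A^\top PA=I+E,\qquad\|E\|\le\delta.\tag{3}$$

From now on, a prime denotes the value after one step of (3).

Let $y=u/u_j$ and $\zeta=\|y-e_j\|$, so that $\iota\le\zeta$. If all other entries of $y$ have modulus at most $1/2$, then $\|y^3-e_j\|\le\zeta/4$ and $\|Ey^3\|\le\delta(1+\zeta/4)$. If moreover $\delta\|y^3\|\le1/50$, the $j$-th entry of $My^3$ is at least $0.98$. Dividing by it gives

**Lemma 2** *If $\delta\le1/100$, $\delta\|y^3\|\le1/50$ and $|y_i|\le1/2$ for $i\neq j$, then $\zeta'\le\zeta/3+4\delta/3$.*

## 3. A SLOWLY CONVERGENT EXAMPLE

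We divide the sources into blocks of decreasing size. The iterate stalls on each block in turn, because the entries in that block are nearly equal. Their growing imbalance feeds the next block, which eventually takes over. Until then, cubing contracts the imbalance of the next block by about the square of the current imbalance at every step.

### 3.1. The Error Matrix

Fix $0<\delta\le1/100$ and an integer $K\ge1$, and put

$$Q=10^4,\qquad\Lambda=10^6,\qquad R=\lceil(3\Lambda/\delta)^2\rceil,\qquad\eta=\Lambda/\sqrt R\le\delta/3.\tag{4}$$

Note that $\log R>39$. Let $m\ge4R^K$. Choose disjoint index sets $B_0,\dots,B_K$ with $|B_j|=2R^{K-j}$, and split each into equal halves $B_j^\pm$. Let $p_j$ be the unit vector that is a positive constant on $B_j$ and zero elsewhere. Let $q_j$ be $p_j$ with its sign changed on $B_j^-$. Define

$$E=\eta\Big(p_0p_0^\top+q_Kq_K^\top+\sum_{j<K}\big(q_jp_{j+1}^\top+p_{j+1}q_j^\top\big)\Big).\tag{5}$$

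This matrix is symmetric, with eigenvalues in $\{0,\pm\eta\}$.

Write the means of $u$ over $B_j^\pm$ as $\alpha_j\pm\beta_j$, and those of $u^3$ as $\bar\alpha_j\pm\bar\beta_j$. Let $\tau_j=\beta_j/\alpha_j$ be the *imbalance* of block $j$. Let $\omega_j$ be the largest difference between two entries of $u$ in the same half of $B_j$. For $i\in B_j^\pm$, the iteration (3) reads

$$u_i'=u_i^3+\Lambda\bar\beta_{j-1}\pm\frac{\eta^2}{\Lambda}\bar\alpha_{j+1}.\tag{6}$$

For $j=0$, the middle term is replaced by $\eta\bar\alpha_0$. For $j=K$, the last term is replaced by $\pm\eta\bar\beta_K$. Entries outside the blocks are simply cubed. With the same conventions,

$$\alpha_j'=\bar\alpha_j+\Lambda\bar\beta_{j-1},\qquad\beta_j'=\bar\beta_j+\frac{\eta^2}{\Lambda}\bar\alpha_{j+1}.\tag{7}$$

Call block $j$ *regular* if $\alpha_j>0$, $0<\tau_j\le1/100$ and $\omega_j\le\beta_j$. Its entries then lie in $[\alpha_j(1-2\tau_j),\alpha_j(1+2\tau_j)]$, and those in $B_j^+$ are at least as large as those in $B_j^-$. Pairing the two halves and using the mean value theorem gives

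$$3\alpha_j^2(1-2\tau_j)^2\beta_j\le\bar\beta_j\le3\alpha_j^2(1+2\tau_j)^2\beta_j.$$

Since (6) adds a constant on each half, we also have $\omega_j'\le3\alpha_j^2(1+2\tau_j)^2\omega_j$. Together with Jensen's inequality for $\bar\alpha_j$, this shows that a regular block satisfies

$$\alpha_j^3\le\bar\alpha_j\le1.1\alpha_j^3,\qquad2.8\alpha_j^2\beta_j\le\bar\beta_j\le3.2\alpha_j^2\beta_j,\qquad\frac{\omega_j'}{\bar\beta_j}\le e^{9\tau_j}\frac{\omega_j}{\beta_j}.\tag{8}$$

### 3.2. The Phases of the Iteration

Fix $L\ge360\log R$. We say that $u$ is *in phase $k$* if the following hold.

- **(P1)** Blocks $k,\dots,K$ are regular, and $\tau_j\le e^{-L}$ for $j>k$.
- **(P2)** $\eta^2\alpha_{j+1}\le\Lambda\beta_j\le\alpha_{j+1}$ for $k\le j<K$.
- **(P3)** Every entry outside $B_k\cup\dots\cup B_K$ has modulus at most $2\alpha_k/Q$.
- **(P4)** $\alpha_{k+1}<Q\alpha_k$, if $k<K$.

In any phase, an entry of largest modulus lies in a regular block. That block contains a second entry at least $0.98/1.02$ times as large, so $\iota>1/2$. Also, (P2) implies

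$$\alpha_{j+1}\le R\,\tau_j\alpha_j\qquad(k\le j<K).\tag{9}$$

Let $u$ be in phase $k$. We first examine a single step. For $k\le j<K$, (7) gives

$$\Lambda\beta_j'=\Lambda\bar\beta_j+\eta^2\bar\alpha_{j+1},\qquad\alpha_{j+1}'=\Lambda\bar\beta_j+\bar\alpha_{j+1}.$$

All terms are positive, so (P2) is preserved. Moreover, $\beta_j'\ge\bar\beta_j$ for all $j\ge k$.

If $k\ge1$, then (P3) gives $|\Lambda\bar\beta_{k-1}|\le8\cdot10^{-6}\alpha_k^3$. If $k=0$, the corresponding term is $\eta\bar\alpha_0$. In both cases,

$$0.99\,\alpha_k^3\le\alpha_k'\le1.12\,\alpha_k^3.\tag{10}$$

By (6), each entry covered by (P3) has new modulus at most

$$\big((1+\Lambda)(2/Q)^3+1.1/\Lambda\big)\alpha_k^3\le10^{-5}\alpha_k^3\le2\alpha_k'/Q.$$

Thus (P3) is preserved.

By (P2) and (8), the last term of $\beta_j'$ in (7) is at most $1.1\alpha_{j+1}^2\beta_j$ for $k\le j<K$. We have $\alpha_{k+1}\le Q\alpha_k$ by (P4), and $\alpha_{j+1}\le\alpha_j$ for $j>k$ by (9) and (P1). Therefore

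$$\beta_k'\le1.2\,Q^2\alpha_k^2\beta_k,\qquad\beta_j'\le4.3\,\alpha_j^2\beta_j\quad(j>k).\tag{11}$$

These bounds also hold for block $K$, where $\beta_K'=(1+\eta)\bar\beta_K$. Finally, for $j>k$,

$$\alpha_j'\ge\Lambda\bar\beta_{j-1}\ge2.8\,\Lambda\tau_{j-1}\alpha_{j-1}^3,\qquad\alpha_j^3\le R^3\tau_{j-1}^3\alpha_{j-1}^3.\tag{12}$$

Combining (8) and (10)–(12), we arrive at

**Lemma 3** *If $u$ is in phase $k$, then $u'$ satisfies (P2) and (P3), and $\alpha_j',\beta_j'>0$ for $j\ge k$. Furthermore,*

$$2\tau_k\le\tau_k'\le e^{20}\tau_k,\qquad\tau_j'\le R^3\tau_{j-1}^2\tau_j\quad(j>k),\qquad\frac{\omega_j'}{\beta_j'}\le e^{9\tau_j}\frac{\omega_j}{\beta_j}\quad(j\ge k).$$

We now follow an orbit that starts in phase $0$ with

$$\tau_j\le e^{-L},\qquad\omega_j\le\beta_j/2\qquad(0\le j\le K).\tag{13}$$

Put $L_0=L$ and $L_{k+1}=L_k^2/3000$. This sequence increases, since $L>3000$. We argue by induction on time. Suppose that the orbit has passed consecutively through phases $0,\dots,k$, and that it entered phase $k$ with $\tau_j\le e^{-L_k}$ for all $j\ge k$. Suppose that it has since taken $n\ge1$ steps from points in phase $k$. We consider the resulting point.

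*The later imbalances decrease.* Let $e^{-\ell}$ be the value of $\tau_k$ on entry, so that $\ell\ge L_k$. Since $\tau_k$ at least doubles at each step and is at most $1/100$ within the phase, $n\le1.5\ell$. Since it grows by a factor of at most $e^{20}$, it was at most $e^{-\ell/2}$ before at least $\min(n,\ell/40)\ge n/60$ of these steps. By Lemma 3, $\tau_{k+1}$ has therefore been multiplied in total by at most

$$R^{3n}e^{-n\ell/60}\le e^{-n\ell/120}.$$

The same argument applies at every earlier time in the phase. By induction on $j$, each step thus multiplies $\tau_j$, for $j\ge k+2$, by at most $R^3e^{-2L_k}\le e^{-L_k}$. Consequently,

$$\tau_j\le e^{-nL_k/120}\cdot(\text{value of }\tau_j\text{ on entry to phase }k)\qquad(j>k).\tag{14}$$

*The blocks keep their shape.* Let $j\ge k$. By (14), $\tau_j\le2^{-t}e^{-L}$ at each time $t$ before phase $j$. Within phase $j$, the values of $\tau_j$ sum to at most $2/100$. The sum of all its past values is therefore at most $0.03$. Lemma 3 and (13) give $\omega_j/\beta_j\le e^{0.27}/2<1$.

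*The next phase begins.* Suppose $k<K$. If (P4) still holds, then $\tau_k<Q/\Lambda=1/100$ by (P2), and the new point is in phase $k$. Otherwise $\alpha_{k+1}\ge Q\alpha_k$, and the entries of $B_k$ have modulus at most

$$\alpha_k+2\beta_k\le(1/Q+2/\Lambda)\alpha_{k+1}\le2\alpha_{k+1}/Q.$$

Hence (P3) holds for phase $k+1$. So do (P1) and (P2), and (P4) follows from (9). The new point is then in phase $k+1$. For $k=K$, the phase continues until $\tau_K>1/100$.

*Each phase is long.* When phase $k$ ends, $\tau_k\ge1/R$. For $k<K$, this follows from (9). The number $n$ of steps in the phase therefore satisfies $20n\ge\ell-\log R$, and so $n\ge L_k/25$. By (14), the next phase starts with $\tau_j\le e^{-L_k^2/3000}=e^{-L_{k+1}}$ for all $j>k$. This completes the induction.

Phase $K$ lasts at least $L_K/25$ steps, and $L_K=3000(L/3000)^{2^K}$. We have proved

**Lemma 4** *Every orbit that starts in phase $0$ and satisfies (13) has $t^*\ge(L/3000)^{2^K}$.*

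### 3.3. The Mixing Matrix

It remains to choose $A$ so that the Chebyshev solver produces (5), and so that a uniform initial guess satisfies the hypotheses of Lemma 4. Let

$$\kappa\ge\max(m,R^{3000K}),\qquad L=\frac{\log\kappa}{8K},\qquad\epsilon=\tfrac12e^{-L}.$$

Then $L\ge360\log R$. Let $z$ be constant on each half block and zero elsewhere, with $\alpha_j=(\epsilon\sqrt R)^j$ and $\beta_j=\epsilon\alpha_j$. Since $\Lambda\beta_j=\eta\alpha_{j+1}$, (5) gives $Ez=\eta z$. Also $\|z\|\le4R^{K/2}$.

All these $\alpha_j$ and $\beta_j$ are at least $\epsilon^{K+1}$. Suppose that

$$\|u-z\|_\infty\le\epsilon^{K+1}/8.\tag{15}$$

Then each of them changes by a factor in $[7/8,9/8]$. Furthermore, $\omega_j\le\epsilon^{K+1}/4$, and the entries outside the blocks have modulus at most $\epsilon^{K+1}/8$. Thus $u$ is in phase $0$ and satisfies (13).

Next consider (2), and put $\delta_d=1/T_d(\chi(0))$. The Chebyshev recurrence and $\chi(0)\le3/2$ give $T_d(\chi(0))\le3T_{d-1}(\chi(0))<3/\delta$. Hence $\delta_d>\eta$. Moreover,

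$$100\le T_d(\chi(0))=\cosh\Big(d\log\frac{\kappa+1}{\kappa-1}\Big)\le e^{2d/(\kappa-1)},$$

so $d\ge\kappa$. Substituting $\lambda=1+(\kappa^2-1)\sin^2(\vartheta/2)$ yields

$$\lambda p(\lambda)=1-\delta_d\cos(d\vartheta).$$

Let $\vartheta$ range over $[0,\pi/d]$ and over $[\pi-\pi/d,\pi]$. It follows that $\lambda p(\lambda)$ takes every value in $[1-\eta,1+\eta]$ both on $[1,4]$ and on $[\kappa^2/2,\kappa^2]$.

Choose an orthonormal eigenbasis of $I+E$ containing $z/\|z\|$. Let $A$ be positive definite and diagonal in this basis, with the eigenvalues of $A^2$ chosen as follows. The eigenvalue $\lambda_*$ on $z$ lies in $[\kappa^2/2,\kappa^2]$, and the others lie in $[1,4]$. Each eigenvalue $\lambda$ is chosen so that $\lambda p(\lambda)$ is the corresponding eigenvalue of $I+E$. Then $A^\top PA=A^2p(A^2)=I+E$, as required.

A uniform initial guess is a normalized standard Gaussian vector $g$. We may therefore take

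$$u^{(0)}=Ag=\sqrt{\lambda_*}\,\xi\,\frac{z}{\|z\|}+v,$$

where $\xi$ is standard normal and each $v_i$ is centered normal with variance at most $4$. The inequalities $|\xi|\ge\kappa^{-1/4}$ and $\|v\|_\infty\le\kappa^{1/4}$ hold except with probability

$$\kappa^{-1/4}+2m\,e^{-\sqrt\kappa/8}\le2m^{-1/4}.$$

When they hold, a nonzero multiple of $u^{(0)}$ differs from $z$, in every entry, by at most

$$6R^{K/2}\kappa^{-1/2}\le4^{-K}\kappa^{-1/4}/8=\epsilon^{2K}/8\le\epsilon^{K+1}/8.$$

This is (15). By Lemma 4, we conclude

**Theorem 1** *Let $0<\delta\le1/100$ and $K\ge1$, and let $R$ be given by (4). Suppose $m\ge4R^K$ and $\kappa\ge\max(m,R^{3000K})$. There is a mixing matrix with singular values in $[1,\kappa]$ for which Algorithm 1, with the Chebyshev solver (2) and a uniform initial guess, satisfies*

$$t^*\ge\Big(\frac{\log\kappa}{24000\,K}\Big)^{2^K}$$

*with probability at least $1-2m^{-1/4}$.*

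Two choices of parameters are of particular interest. First, $R\le10\Lambda^2/\delta^2$, so $\delta\ge7\Lambda m^{-1/(2K)}$ implies $4R^K\le m$. Second, $R\le\delta^{-9}$. If $X=\log m/(27000\log(1/\delta))\ge1$, we may therefore take $\kappa=m$ and $K=\lfloor X\rfloor\ge X/2$. The base in Theorem 1 then exceeds $e$. These choices give

**Corollary 1** *Let $\delta\le1/100$. With the Chebyshev solver and a uniform initial guess, each of the following holds with probability at least $1-2m^{-1/4}$, for a suitable mixing matrix with singular values in $[1,\kappa]$.*

*(i) If $\delta\ge7\cdot10^6\,m^{-1/(2K)}$ and $\kappa=m^{3000}$, then $t^*\ge(\log m/(8K))^{2^K}$.*

*(ii) If $\delta\ge m^{-c}$ and $\kappa=m$, then $t^*\ge\exp\big(m^{c/\log(1/\delta)}\big)$, where $c=10^{-5}$.*

**Remark 1** The constants are not optimized, and the exponents $2^K$ are not claimed to be best possible. Like the example in [8], ours depends on extremely small differences between coordinates, and we make no claim under rounding or sampling noise. Warm-started or adaptive inner solvers are not covered, nor is the conjugate gradient algorithm of [2].

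## 4. CONVERGENCE OF THE INEXACT ALGORITHM

In this section, we show that the example does converge eventually. We then show that the delay disappears if either the solver is accurate enough or the initial guess is whitened.

### 4.1. Absence of Spurious Attractors

Let $P$ be symmetric and $\delta\le1/6$. Put $V=M^{1/2}$ and $H(v)=\frac14\sum_i(Vv)_i^4$. In the variable $v=V^{-1}u/\|V^{-1}u\|$, the iteration is $v'=\nabla H(v)/\|\nabla H(v)\|$. As in [10], convexity gives

$$H(v')-H(v)\ge\nabla H(v)^\top(v'-v)=\tfrac12\|\nabla H(v)\|\,\|v'-v\|^2.$$

On the sphere, the polynomial $f(v)=H(v)(3-2\|v\|^2)$ equals $H$, and $\nabla f$ is the tangential part of $\nabla H$. Thus $\|\nabla f(v)\|\le\|\nabla H(v)\|\|v'-v\|$, and

$$f(v')-f(v)\ge\tfrac12\|\nabla f(v)\|\,\|v'-v\|.$$

Moreover, $f(v')=f(v)$ only if $v'=v$. By [11, Theorem 3.2], any bounded sequence with these two properties for a real analytic $f$ converges. Its limit $v$ is a fixed point, so $u=Vv$ satisfies $Mu^3=\theta u$ with $\theta>0$.

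The derivative $J$ of the iteration at this point is the restriction of $\theta^{-1}\nabla^2H=3\theta^{-1}V\operatorname{diag}(u^2)V$ to $v^\perp$. It is symmetric and positive semidefinite.

Suppose first that $J$ has no eigenvalue above $1$. Then the second largest eigenvalue of $\nabla^2H$ is at most $\theta$. By the Courant–Fischer theorem, all entries of $u$ but one satisfy $u_i^2\le\theta/(3(1-\delta))\le0.4\theta$. Let $u_\perp$ consist of these entries. From $\theta u=u^3+Eu^3$ and $\|u^3\|\le1.2\theta\|u\|$, we get

$$\|u_\perp\|\le0.4\|u_\perp\|+1.2\delta\|u\|.$$

Hence $\iota\le2\delta$.

The other fixed points are excluded by the usual stable manifold argument, cf. [3, 12]. Let $\Pi$ project onto the eigenspaces of $J$ with eigenvalues above $1$, and let $\lambda>1$ be the least of these eigenvalues. In a chart at $v$, choose a closed ball on which the derivative is within $(\lambda-1)/5$ of $J$. While two orbits stay in this ball, their difference $\Delta$ preserves the inequality $\|\Pi\Delta\|\ge\|(I-\Pi)\Delta\|$, and under this inequality $\|\Pi\Delta\|$ grows geometrically. The closed set of points that never leave the ball thus meets each translate of the range of $\Pi$ at most once. By Fubini's theorem, it is a null set.

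The interiors of countably many such balls cover all these fixed points. Preimages of null sets are null, because (3) is a local diffeomorphism off the coordinate hyperplanes. We conclude

**Theorem 2** *If $P$ is symmetric and $\delta$-accurate with $\delta\le1/6$, then from almost every initial guess Algorithm 1 converges, up to sign, to a point with $\iota\le2\delta$.*

### 4.2. An Accurate Solver

Let $a\ge1$, and scale $A$ so that its singular values lie in $[1,m^a]$. Put $\varepsilon=1/(200(a+5))$ and assume $\delta\le\varepsilon/\sqrt m$. Then $\|Ev\|_\infty\le\varepsilon\|v\|_\infty$ for every $v$.

The relative sizes $\rho_i=|u_i|/\|u\|_\infty$ satisfy

$$\rho_i'\le\frac{\rho_i^3+\varepsilon}{1-\varepsilon}.$$

The right side is at most $1/2$ if $\rho_i\le1/2$, and at most $\rho_i-\varepsilon$ if $1/2\le\rho_i\le1-4\varepsilon$. So once $\rho_i\le1-4\varepsilon$, it stays at most $1/2$ from $\lceil1/\varepsilon\rceil$ steps later onward.

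Let $n=\lceil(a+4)\log_2m\rceil$. For $i\ne j$, let $\mathcal E_{ij}$ be the event that $\rho_i,\rho_j>1-4\varepsilon$ at all times $0,\dots,n$. On this event, $y=u/u_j$ satisfies

$$\|y\|_\infty\le1+5\varepsilon,\qquad|y_i|\ge1-4\varepsilon,\qquad\|Ey^3\|_\infty\le2\varepsilon.$$

In particular, the sign of $y_i$ does not change.

Take two initial vectors in $\mathcal E_{ij}$ that differ only in entry $i$ and have the same sign there. Let $y,\tilde y$ be their normalized orbits, and put $\Delta=y-\tilde y$ and $\Theta=y^3-\tilde y^3$. Then

$$\big(1+(Ey^3)_j\big)\Delta'=\Theta+E\Theta-(E\Theta)_j\,\tilde y'.$$

We have $\|\Theta\|\le3(1+5\varepsilon)^2\|\Delta\|$ and $|\Theta_i|\ge3(1-4\varepsilon)^2|\Delta_i|$. We also have $\|\tilde y'\|\le2\sqrt m$ and $|\tilde y_i'|\le2$. Therefore

$$\|\Delta'\|\le3e^{16\varepsilon}\|\Delta\|,\qquad|\Delta_i'|\ge3e^{-16\varepsilon}|\Delta_i|-11\delta\|\Delta\|.$$

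Initially $\|\Delta\|=|\Delta_i|$, so iteration gives

$$|\Delta_i^{(n)}|\ge(3e^{-16\varepsilon})^n\big(1-11\delta ne^{32\varepsilon n}\big)|\Delta_i^{(0)}|.$$

Since $n\le1.5(a+5)\log m$, we have $11\delta ne^{32\varepsilon n}\le0.1\,m^{-1/4}\log m\le1/2$. As $|\Delta_i^{(n)}|\le1$, it follows that $|\Delta_i^{(0)}|\le2^{1-n}$.

Given the other entries of $u^{(0)}$, the event $\mathcal E_{ij}$ thus confines $u_i^{(0)}$ to two intervals of length at most $2^{1-n}|u_j^{(0)}|$ each. For a uniform initial guess, we may take $u^{(0)}\sim N(0,A^\top A)$. The conditional variance of $u_i^{(0)}$ is then at least $1$, and $\mathbb E|u_j^{(0)}|\le m^a$. Hence

$$\Pr(\mathcal E_{ij})\le\frac{4\cdot2^{-n}m^a}{\sqrt{2\pi}}\le2m^{-4}.$$

With probability at least $1-m^{-2}$, none of these events occurs. From time $n+\lceil1/\varepsilon\rceil$ onward, all entries but one then have relative size at most $1/2$. Lemma 2 applies at every later step, starting from $\zeta\le\sqrt m$. This proves

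**Theorem 3** *Let $A$ have condition number at most $m^a$, where $a\ge1$, and let $P$ be $\delta$-accurate with*

$$\delta\le\frac{1}{200(a+5)\sqrt m}.$$

*There is $t_0=O(a\log m)$ such that, for a uniform initial guess, with probability at least $1-m^{-2}$ the interference at every time $t\ge t_0$ is at most $2\delta+3^{-(t-t_0)}$.*

**Remark 2** For $a\ge3000$, Corollary 1(i) with $K=1$ shows that the condition on $\delta$ is sharp up to a constant factor. The order $\log m$ cannot be lowered even when $\delta=0$. To see this, take $A=I+(m-1)vv^\top$ with $v=(e_1+e_2)/\sqrt2$. With probability tending to one, the two entries of $u^{(0)}$ of largest modulus have ratio $1+O(m^{-1/2})$, and each step only cubes this ratio.

### 4.3. A Whitened Initial Guess

Put $\ell=\log m$, and assume that $m$ is large and $\delta\le\ell^{-4}$. Draw the initial guess from $N(0,P_0)$ and normalize it, where $P_0$ is symmetric and $\delta$-accurate. We may then write $u^{(0)}=Vg$, where $g$ is standard Gaussian and $V=(A^\top P_0A)^{1/2}$ satisfies $\|V-I\|\le\delta$.

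With probability $1-O(\ell^{-1/2})$, the two largest values $|g_i|$ lie in $[\sqrt\ell,2\sqrt\ell]$ and differ by at least $2/\ell$. The range follows from Gaussian tail bounds. For the gap, note that if the second largest value is $\sigma$, the conditional density of the largest is at most $\sigma+1$. On this event, there is a level $\lambda$ in the grid $\ell^{-1}\mathbb Z\cap[\sqrt\ell,2\sqrt\ell]$ and an index $j$ with

$$|g_j|\ge\lambda+1/\ell,\qquad|g_i|\le\lambda\quad(i\ne j).\tag{16}$$

We first show that the orbit remains bounded if the largest entry is cut down to this level. For each fixed $\lambda$ in the grid, let $\hat g$ be $g/\lambda$ with its entries clipped to $[-1,1]$. Let $\psi$ clip entries to $[-1.1,1.1]$ and then cube them. Its Lipschitz constant is $3.63$. Define

$$r^{(0)}=V\hat g,\qquad r^{(t+1)}=M\psi(r^{(t)}),\qquad\xi^{(0)}=(V-I)\hat g,\qquad\xi^{(t+1)}=E\psi(r^{(t)}).$$

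These are odd functions of $g$. By induction, $r^{(t)}$ has Lipschitz constant at most $2\cdot4^t/\lambda$, and $\xi^{(t)}$ has Lipschitz constant at most $2\delta4^t/\lambda$.

A centered $\sigma$-Lipschitz function of $g$ exceeds $x$ in modulus with probability at most $2e^{-x^2/(2\sigma^2)}$ [13, Theorem 5.6]. Hence

$$\Pr\big(|\xi_i^{(t)}|>4\delta4^t\big)\le2e^{-2\lambda^2}\le2m^{-2}.$$

Let $n=\lceil2.5\log\ell\rceil$. With probability $1-O(m^{-1/2})$, we have $\|\xi^{(t)}\|_\infty\le4\delta4^t$ for all $t\le n$ and all levels in the grid. Since $r^{(t+1)}=\psi(r^{(t)})+\xi^{(t+1)}$, induction then gives

$$\|r^{(t)}-\hat g^{\,3^t}\|_\infty\le4\delta(t+1)4^t\le\varepsilon:=\ell^{-1/4}\qquad(t\le n),\tag{17}$$

where we used $4^n\le4\ell^{3.47}$. In particular, the clipping in $\psi$ is inactive, and $r^{(t)}$ is an orbit of (3) up to time $n$.

Now choose $\lambda$ and $j$ as in (16). By symmetry, assume $g_j>0$. Write the orbit starting at $Vg/\lambda$ as $r+f$, so that $f^{(0)}=(g_j/\lambda-1)Ve_j$. Let the subscript $\perp$ denote deletion of entry $j$, and put $\rho=\|f_\perp\|/f_j$. Initially,

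$$\rho\le2\delta,\qquad\log(1+f_j)\ge\ell^{-3/2}/3.$$

We have $f'=F+EF$ with $F=(r+f)^3-r^3$. By (17), $|r_j-1|\le\varepsilon$ and $\|r\|_\infty\le1+\varepsilon$. As long as $f_j>0$ and $\rho\le1/2$, it follows that

$$F_j\ge(1-\varepsilon)^2f_j\,(3+3f_j+f_j^2),\qquad\|F_\perp\|\le(1+\varepsilon)^2\|f_\perp\|\,(3+3f_j+f_j^2).$$

Thus $\|EF\|\le2\delta F_j$, and

$$\rho'\le(1+5\varepsilon)\rho+3\delta,\qquad f_j'\ge\frac{2.9}{3}\big((1+f_j)^3-1\big).$$

Since $n\varepsilon\to0$, the first inequality keeps $\rho\le4\delta(n+1)$ up to time $n$. By concavity of the logarithm, the second gives $\log(1+f_j')\ge2.9\log(1+f_j)$. As $2.9^n\ge\ell^{2.66}$, we obtain $f_j^{(n)}\ge m$, whereas $\|r^{(n)}\|\le2\sqrt m$.

At time $n$, we therefore have $\zeta\le1/2$. Lemma 2 preserves this inequality and applies at every later step. We conclude

**Theorem 4** *Let $A$ be any invertible matrix. Let $P$ and $P_0$ be $\delta$-accurate, with $P_0$ symmetric and $\delta\le(\log m)^{-4}$. Start Algorithm 1 from a normalized $N(0,P_0)$ vector, and put $n=\lceil2.5\log\log m\rceil$. With probability $1-O((\log m)^{-1/2})$ as $m\to\infty$, uniformly in $A$, $P$ and $P_0$, the interference at every time $t\ge n$ is at most $2\delta+3^{-(t-n)}$.*

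**Remark 3** Take $\delta=(\log m)^{-4}$ and the mixing matrix of Corollary 1(ii). With probability tending to one, a uniform initial guess needs $\exp(m^{\Omega(1/\log\log m)})$ iterations. For the same data and the same solver, an initial guess drawn from $N(0,P)$ needs $O(\log\log m)$ iterations.
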